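# Beyond Tabular Policies: Backward Training Is Necessary and Sufficient for Policy Gradient with Shared Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic policy gradient solves a finite-time Markov decision process (MDP) by training its $H$ epochs from the last to the first. Its convergence rates need a separate parameter table for every epoch, whereas practical policies use one model throughout. This paper treats shared parameters. We consider entropy-regularised MDPs with arbitrary state spaces and covering start distributions, and the model is only required to represent the optimal policy.

With $H$ stages run backwards in time, every local ascent method reaches the global optimum. In particular, REINFORCE with one trajectory per step takes polynomial time for log-linear policies and wide two-layer networks. Under the same assumptions, every first-order method can need $\exp(\Omega(\sqrt H))$ queries on the simultaneous objective, even when all policies visit all states. More generally, a schedule of start times can guarantee polynomial complexity only if it has $\Omega(H/\log^3H)$ stages. If it introduces the epochs one at a time, their order must be essentially backward.

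## 1 Introduction

Global convergence of softmax policy gradient (PG) is well understood for tabular policies (Agarwal et al., 2021; Mei et al., 2020). For finite-time MDPs, Klein et al. (2024a) compared two ways of training. *Simultaneous PG* ascends the value at time zero in all parameters at once. *Dynamic PG* trains the last epoch first and then works backwards, in the tradition of policy search by dynamic programming (Bagnell et al., 2003). They obtained better upper bounds for dynamic PG and argued heuristically that its advantage should not depend on the parametrisation. They left open how to realise this advantage in low-dimensional models such as neural networks. Backward schedules are used with such models under the name of reverse curricula (Florensa et al., 2017; Xi et al., 2024).

Two difficulties arise outside the tabular case. First, shared parameters leave nothing to freeze, so training an early epoch can undo the later ones. Second, a small model cannot represent all the action-value functions met during training. Guarantees for PG with function approximation usually assume that it can, or pay for the error (Wang et al., 2020; Agarwal et al., 2021). For example, the recent theorem of Chen et al. (2026) for regularised log-linear PG requires the action values of *every* policy to be representable. The natural assumption is realisability, meaning that the model represents the *optimal* policy. Bhandari and Russo (2024) show, without a rate, that realisability excludes bad local optima when each epoch has its own parameters. They also show that it fails to do so for shared parameters.

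It is also unclear whether the order of training is essential. The lower bound of Li et al. (2023), which Klein et al. (2024b) contrast with dynamic PG, concerns the plain gradient step and disappears for natural PG. A better optimiser might therefore make backward training unnecessary.

This article addresses both questions.

- **Backward training is sufficient.** Add the start times one by one from the end, keep the old ones, and give the newest a small weight. Then any ascent method that finds approximately stationary points reaches the global optimum (Theorem 3.4). Single-trajectory REINFORCE does so in polynomial time, with no dependence on the number of states (Theorem 4.1).
- **Backward training is necessary.** No first-order method is efficient on the simultaneous objective, or on any schedule with substantially fewer than $H$ stages (Theorem 3.1). None is efficient if the epochs are introduced substantially out of order (Theorem 3.2).

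The positive result rests on the fact that, under regularisation, errors in later epochs affect an earlier epoch only to second order. Foster et al. (2025) used regularisation in this way to learn linear optimal action values by regression and explicit exploration, with resets to visited states. Here the effect has to be maintained along gradient ascent on a non-concave objective in which all epochs move together. Without regularisation, a general realisable policy class can need a superpolynomial number of samples even under strong coverage (Krishnamurthy et al., 2025; Li, 2026). We also use that strong regularisation makes one-step problems easy, as Huang et al. (2026) do for contextual bandits.

The negative results use the Bernoulli factories of Nacu and Peres (2005). The environment estimates how good the policy is and lengthens the task just enough to cancel every improvement.

To our knowledge, these are the first polynomial guarantee for PG with shared parameters that requires only the optimal policy to be representable, and the first separation of the two training schemes that is independent of the optimiser and is not caused by exploration.

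## 2 Finite-time MDPs and policy gradient with shared parameters

The MDP has epochs $0,\dots,H-1$ and disjoint measurable state spaces $\mathcal S_h$ of any size. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, rewards satisfy $r\in[0,1]$, and the kernel $p$ leads from $\mathcal S_h\times\mathcal A$ to $\mathcal S_{h+1}$. As in Klein et al. (2024a), an episode may be started in epoch $h$ from a distribution $\mu_h$, for instance by first running a fixed policy for $h$ steps.

For a temperature $\tau\in(0,1]$ and $s\in\mathcal S_h$, the regularised value is
$$V^\pi(s)=\mathbb E_s^\pi\sum_{k=h}^{H-1}\Big[r(S_k,A_k)-\tau\log\big(|\mathcal A|\,\pi(A_k|S_k)\big)\Big].$$
Let $u$ be the uniform distribution on $\mathcal A$. With zero values after the last epoch, the optimal quantities satisfy
$$Q^*=r+\int V^*dp,\qquad V^*(s)=\tau\log\mathbb E_{a\sim u}e^{Q^*(s,a)/\tau},\qquad \pi^*=\operatorname{softmax}(Q^*/\tau).$$

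One score function $f_\theta(s,a)$, with $\theta\in\Theta\subset\mathbb R^d$, serves all epochs. Put $\pi_t^\theta(\cdot|s)=\operatorname{softmax}(f_\theta(s,\cdot)/t)$. We write $V^\theta$ for the value of $\pi^\theta_\tau$ and $Q^\theta=r+\int V^\theta dp$. The oscillation $\operatorname{osc}$ of a function is its maximum minus its minimum.

**Assumption 2.1 (Regularity).** The set $\Theta$ is compact and convex, and $f_\theta$ is twice continuously differentiable in $\theta$. There are $B,R\ge1$ such that $\operatorname{diam}\Theta$, $\|\nabla f_\theta\|$ and $\|\nabla^2f_\theta\|$ are at most $B$, and $f_\theta(s,\cdot)$ and $Q^*(s,\cdot)$ have oscillation at most $2R$.

The condition on $Q^*$ is automatic for $R\ge H/2$.

**Assumption 2.2 (Realisability).** For every $\theta\in\Theta$ there is $\theta'\in\Theta$ such that, for all $s$,
$$\operatorname{osc}_a\big[f_\theta(s,a)+\langle\nabla f_\theta(s,a),\theta'-\theta\rangle-Q^*(s,a)\big]\le\zeta .$$

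For log-linear policies $f_\theta=\langle\theta,\phi\rangle$ and $\zeta=0$, this says exactly that $\pi^*$ belongs to the class. Appendix D verifies the assumption for wide two-layer networks and for deep networks with a sufficiently expressive linear skip connection.

We measure the error of the scores by
$$v_\theta(s)=\operatorname{Var}_{a\sim u}\big[f_\theta(s,a)-Q^*(s,a)\big],\qquad L_h(\theta)=\int v_\theta\,d\mu_h,\qquad M_h=\sum_{k\ge h}L_k,$$
with $M_H=0$.

**Assumption 2.3 (Coverage).** There is $C\ge1$ such that $\int v_\theta\,dp(\cdot|s,a)\le C\,(M_h(\theta)+\zeta^2)$ for all $\theta\in\Theta$, $h\ge1$ and $(s,a)\in\mathcal S_{h-1}\times\mathcal A$.

Each of the following conditions is sufficient.

- **(C1)** $p(\cdot|s,a)\le C\mu_h$ for all $(s,a)\in\mathcal S_{h-1}\times\mathcal A$. On finite state spaces one may take $C=\max_h\|1/\mu_h\|_\infty$, the constant of the tabular theory.
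- **(C2)** The class is log-linear, and $\Sigma(s)=\operatorname{Cov}_u\phi(s,\cdot)$ satisfies $\Sigma(s)\preceq\frac C4\int\Sigma\,d\mu_h$ on $\mathcal S_h$, where $C\ge4$. On finite state spaces a suitable $\mu_h$ achieves $C=4d$, whatever the dynamics (Appendix D).

**Simultaneous Policy Gradient.** This scheme maximises $V^\theta(\mu_0)$ directly. More generally, a *schedule* is a list $w^1,\dots,w^K$ of probability vectors on the epochs, fixed in advance. Its $j$-th *stage* maximises $\sum_hw^j_hV^\theta(\mu_h)$. Simultaneous PG is the schedule with the single stage $w^1=\delta_0$.

**Dynamic Policy Gradient.** Fix $\lambda\in[\tau,R]$. Let $J_h(\theta)$ be the expected regularised return of an episode started from $\mu_h$ that uses temperature $\lambda$ in its first step and $\tau$ afterwards. The temperature applies both to the policy and to the entropy term. Define
$$\Lambda=2\lambda e^{2R/\lambda}\,\frac{RH^2|\mathcal A|C}{\tau},\qquad \beta=\frac{25RB^2H^4}{\tau^2},\qquad \omega=\Lambda^{-6},\qquad F_h=\omega J_h+\sum_{k>h}J_k .$$
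The choice $\lambda=R$ makes $\Lambda$ polynomial in all parameters. The choice $\lambda=\tau$ gives $J_h=V^\theta(\mu_h)$, so that after normalisation the $F_h$ form a schedule in the above sense.

Write $\mathcal G_F(\theta)=\max_{y\in\Theta}\langle\nabla F(\theta),y-\theta\rangle$. We call $\theta^+\in\Theta$ a *$\xi$-ascent point* of $F$ from $\theta$ if
$$F(\theta^+)\ge F(\theta)-\xi\qquad\text{and}\qquad\mathcal G_F(\theta^+)\le\xi .$$

> **Algorithm 1: Dynamic PG with shared parameters**
>
> Start from any $\theta\in\Theta$.
>
> For $h=H-1,\dots,0$: replace $\theta$ by a $\xi$-ascent point of $F_h$ from $\theta$.
>
> Return $\hat\theta=\theta$.

The algorithm stores one parameter vector. It uses no critic, no frozen copy of the policy and no preconditioner.

## 3 Convergence with gradient access

### 3.1 Simultaneous Policy Gradient and other schedules

A *first-order method* passes through the stages of a schedule in order. In each stage it adaptively queries points of $\Theta$. An oracle of accuracy $\nu$ returns the value and the gradient of the stage objective, each up to an error $\nu$. The method may be randomised and has unlimited memory and computing power. At the end it returns some $\hat\theta\in\Theta$.

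Call an instance *benign* if it has two actions and a log-linear class with $\Theta=[-2,2]^d$, and if Assumptions 2.1–2.3 hold with
$$\tau=R=1,\qquad\zeta=0,\qquad d,B\le H,\qquad C\le H^4 .$$
In a benign instance all action probabilities exceed $1/9$, so the softmax never saturates.

A finite family of benign instances is *$\Gamma$-hard at epoch $h$* for a schedule if there are oracles of accuracy $1/\Gamma$ with the following property. On a uniformly drawn member of the family, every first-order method with at most $\Gamma$ queries has
$$V^*(\mu_h)-V^{\hat\theta}(\mu_h)\ge1\quad\text{with probability at least }1-1/\Gamma .$$
Below, $c$ and $c_0$ are positive absolute constants.

**Theorem 3.1 (Number of stages).** For every schedule with $K\le H/c_0$ stages there is a family that is $\Gamma$-hard at epoch $0$, with
$$\Gamma=\exp\big(c\,(H/K)^{1/3}\big).$$
In each of its members, every policy started from $\mu_0$ visits every state of every epoch with probability at least $H^{-5}$.

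For simultaneous PG, and for the single stage with uniform start times, the same holds with $\Gamma=\exp(c\sqrt H)$ and with suboptimality at least $cH$.

The proof shows that all stage objectives are constant, up to an exponentially small error, on all but an exponentially small part of $\Theta$. This region contains the unit ball around the uniform policy. Hence ascent from the uniform policy with *exact* gradients also stalls, for any polynomially bounded step sizes and preconditioners. This includes natural PG, because the Fisher matrix of the simultaneous objective is diagonal with inverse-polynomial entries.

A large number of stages does not help if they come in the wrong order.

**Theorem 3.2 (Order of the stages).** Let $h_1<h_2<h_3$ be epochs with $h_2-h_1\ge D$ and $h_3-h_2\ge D$, where $D\ge c_0$. Let $\alpha\in[0,1]$. Suppose that $w_{h_3}=0$ in an initial segment of the schedule and $w_{h_2}=\alpha w_{h_1}$ in all remaining stages. Then there is a family that is $\exp(c\sqrt D)$-hard at epoch $h_1$.

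To apply this, introduce the epochs one at a time in any order. Old epochs are either kept with equal weights, as in Algorithm 1 ($\alpha=1$), or dropped ($\alpha=0$). Suppose that some epoch $h_3$ is introduced after $2D$ smaller epochs. Theorem 3.2 then applies, with $h_1$ the smallest and $h_2$ the $(D+1)$-th smallest of them.

### 3.2 Dynamic Policy Gradient

Theorem 3.1 rules out global gradient domination with polynomial constants. The following local form holds instead.

**Lemma 3.3.** Under Assumptions 2.1–2.3 with $\zeta\le1$, for all $h$ and all $\theta\in\Theta$,
$$\omega L_h(\theta)+M_{h+1}(\theta)\le\Lambda\,\mathcal G_{F_h}(\theta)+\Lambda^3\big(M_{h+1}(\theta)^2+\zeta^2\big).$$

The error term is quadratic in $M_{h+1}$ and does not involve the new epoch. Stationarity therefore implies optimality as long as the *later* epochs are moderately accurate. The small weight $\omega$ keeps them so: the new epoch offers a gain of at most $\omega\Lambda$, and an ascent method cannot give up much more than this elsewhere. Each stage then restores full accuracy in all epochs trained so far, so errors do not accumulate.

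**Theorem 3.4.** Let Assumptions 2.1–2.3 hold with $\zeta\le\Lambda^{-8}$, and let $0<\xi\le\Lambda^{-14}$. For every initialisation and every choice of ascent points, Algorithm 1 returns $\hat\theta$ with
$$V^*(\mu_h)-V^{\hat\theta}(\mu_h)\le\Lambda^8\xi+2\Lambda^{10}\zeta^2\qquad\text{for all }h .$$
Projected gradient ascent with step size $1/\beta$ finds each ascent point in at most $1+64B^2\beta^2/\xi^2$ steps, even if the gradients have errors up to $\xi/(16B)$.

### 3.3 Comparison of the algorithms

On benign instances $\lambda=\tau=1$. Algorithm 1 is then a first-order method for a fixed schedule with $H$ stages, and it solves every benign instance with $H^{O(1)}$ queries of accuracy $H^{-O(1)}$. The upper and lower bounds thus concern the same instances and the same oracle.

By Theorem 3.1, any schedule with such a guarantee has $\Omega(H/\log^3H)$ stages. By Theorem 3.2, if it introduces the epochs one at a time as described above, then no epoch is preceded by more than $O(\log^2H)$ smaller ones.

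The lower bounds concern methods that see the MDP through the values and gradients of their objective. Some such restriction is unavoidable, since in the instances of Theorem 3.1 a method that cuts trajectories into pieces could simulate backward training.

## 4 Convergence analysis of stochastic dynamic policy gradient

**Dynamic stochastic policy gradient estimator.** In stage $h$, let $W_h=\omega+H-1-h$. Draw the start time $k=h$ with probability $\omega/W_h$, and each $k>h$ with probability $1/W_h$. Sample one episode from $\mu_k$, with temperatures $t_k=\lambda$ and $t_j=\tau$ for $j>k$. Put
$$g=W_h\sum_{j\ge k}\nabla\log\pi^\theta_{t_j}(A_j|S_j)\sum_{i\ge j}\Big[r(S_i,A_i)-t_i\log\big(|\mathcal A|\,\pi^\theta_{t_i}(A_i|S_i)\big)\Big].$$
The update is $\theta\leftarrow\Pi_\Theta(\theta+\eta g)$, where $\Pi_\Theta$ is the Euclidean projection. The number of updates in each stage is drawn independently and uniformly from $\{0,\dots,N-1\}$.

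**Theorem 4.1.** Let Assumptions 2.1–2.3 hold with $\zeta\le\Lambda^{-8}$. For $\epsilon,\delta\in(0,1)$ set
$$x=\frac{\epsilon}{4B\beta\Lambda^{14}},\qquad \eta=\frac{\delta x^3}{2H\beta},\qquad N=\Big\lceil\frac{4H^2}{\delta^2x^5}\Big\rceil .$$
The algorithm uses at most $HN$ trajectories. With probability at least $1-\delta$,
$$V^*(\mu_h)-V^{\hat\theta}(\mu_h)\le\epsilon/2+2\Lambda^{10}\zeta^2\qquad\text{for all }h .$$

For $\lambda=R$, the number of trajectories is polynomial in $H,|\mathcal A|,B,R,C,1/\tau,1/\epsilon$ and $1/\delta$. We use this choice in the two consequences below. The first concerns networks in the tangent kernel regime (Jacot et al., 2018).

**Corollary 4.2 (Two-layer networks).** Encode each pair $(s,a)$ by a point $y$ of the unit ball of $\mathbb R^q$. Let $\sigma$ be a $C^2$ activation with $|\sigma'|,|\sigma''|\le1$, and let $\mathsf P$ be a distribution on the unit ball. Suppose that (C1) holds and that
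$$Q^*(s,a)=b(s)+\int\sigma'(\langle w,y\rangle)\,\langle\gamma(w),y\rangle\,\mathsf P(dw)$$
for an arbitrary function $b$ and some $\gamma$ with $\sup\|\gamma\|\le B_0$, where $B_0\ge1$. Then one two-layer network, initialised as in Appendix D and trained as in Theorem 4.1, is $\epsilon$-optimal with probability at least $1-2\delta$. Its width and the number of trajectories are polynomial in $H,|\mathcal A|,q,B_0,C,1/\tau,1/\epsilon$ and $1/\delta$.

The second removes the regularisation from the goal. Let $Q^0$ and $V^0$ be the optimal unregularised values.

**Corollary 4.3 (Unregularised MDPs).** Suppose that in every state the best action under $Q^0$ beats all others by at least $\Delta\in(0,1]$. Let Assumption 2.1 hold with $R\ge H$, let Assumption 2.2 hold for $Q^0$ with $\zeta=0$, and let (C1) or (C2) hold. Then there is a temperature with $\Delta/\tau$ logarithmic in the parameters for which the following holds. With probability at least $1-\delta$, the greedy policy of $f_{\hat\theta}$ from Theorem 4.1 is $\epsilon$-optimal from every $\mu_h$ in the unregularised MDP.

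**Comparison.** The stochastic bounds of Klein et al. (2024a) are tabular and use large batches. Theorem 4.1 allows shared parameters and arbitrary state spaces, and uses batch size one. In exchange, training uses an entropy term and a projection. The exponents are large and have not been optimised.

## 5 Conclusion and Future Work

When one model serves all epochs, realisability and coverage do not make the usual objective tractable for first-order methods. Under the same assumptions, a backward schedule makes every local ascent method succeed. Up to logarithmic factors, its number of stages cannot be reduced and its order cannot be changed.

Three questions remain. The schedules in our lower bounds are fixed in advance, and adaptive ones might need fewer stages. The approximation error $\zeta$ must be polynomially small, and the correct tolerance is unknown. Finally, rates with realistic exponents would be needed to guide the choice of $\omega$ in practice.

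## A Preliminary results

Put $\varrho=2\lambda e^{2R/\lambda}$ and $\kappa=H|\mathcal A|C/\tau$. Since $\lambda\le R$, we have $\varrho\ge2e^2R>14R$. Also $\kappa\ge2$, so $\Lambda=\varrho RH\kappa\ge28$.

Let $\pi_t^*=\operatorname{softmax}(Q^*/t)$ and $V_t^*=t\log\mathbb E_u\exp(Q^*/t)$. Define
$$e_\theta=f_\theta-Q^*,\qquad Y=Q^*-Q^\theta,\qquad \ell_t(s)=t\,\mathrm{KL}\big(\pi_t^\theta(\cdot|s)\,\|\,\pi^*_t(\cdot|s)\big),$$
$$E_k(\theta)=\int V^*_\lambda\,d\mu_k-J_k(\theta).$$
We write $\mathbb E_k$ for expectation over the episode that defines $J_k$, and $t_j$ for its temperatures.

**Lemma A.1.** The estimator $g$ is unbiased for $\nabla F_h$. Each of $\|g\|$, $\|\nabla^2F_h\|$ and $\operatorname{osc}_\Theta F_h$ is at most $\beta$. Moreover,
$$\nabla J_k=\mathbb E_k\sum_{j\ge k}\frac1{t_j}\operatorname{Cov}_{\pi^\theta_{t_j}(\cdot|S_j)}\big(\nabla f_\theta,\;Q^\theta-f_\theta\big).\tag{1}$$

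*Proof.* Let $\Psi=\sum_j\nabla\log\pi^\theta_{t_j}(A_j|S_j)$, and let $\hat R$ be the regularised return. Every summand of $\Psi$ has conditional mean zero. Hence $\mathbb E_k\nabla\hat R=0$ and $\nabla J_k=\mathbb E_k[\Psi\hat R]$. For the same reason, rewards before step $j$ can be dropped from the $j$-th summand. This proves unbiasedness.

Condition the $j$-th summand on $(S_j,A_j)$. Since $t\log\pi_t^\theta-f_\theta$ does not depend on the action, we obtain (1).

Assumption 2.1 gives
$$|\hat R|\le3RH,\qquad\|\nabla\hat R\|\le2BH,\qquad\|\Psi\|\le2BH/\tau,\qquad\|\nabla\Psi\|\le3B^2H/\tau^2 .$$
Therefore $\nabla^2J_k=\mathbb E_k[(\Psi\Psi^\top+\nabla\Psi)\hat R+\Psi\nabla\hat R^\top]$ has norm at most $25RB^2H^3/\tau^2$. The three bounds follow because $W_h\le H$. ∎

The next identity is the regularised form of the performance difference lemma (Kakade and Langford, 2002).

**Lemma A.2.** For $s\in\mathcal S_j$,
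$$Y(s,a)=\mathbb E^{\pi^\theta_\tau}\Big[\sum_{i>j}\ell_\tau(S_i)\,\Big|\,S_j=s,A_j=a\Big],\qquad\text{and}\qquad E_k=\mathbb E_k\sum_{j\ge k}\ell_{t_j}(S_j).$$

*Proof.* We have $Q^*=V_t^*+t\log(|\mathcal A|\pi_t^*)$. At every state this gives
$$V_t^*-\mathbb E_{\pi_t^\theta}\big[Q^\theta-t\log(|\mathcal A|\pi^\theta_t)\big]=\ell_t+\mathbb E_{\pi_t^\theta}Y .$$
For $t=\tau$ the left side is $V^*-V^\theta$. Since $Y=\int(V^*-V^\theta)\,dp$, backward induction proves the first formula. Taking $t=\lambda$ and integrating against $\mu_k$ proves the second. ∎

**Lemma A.3.** Let $\zeta\le1$. In all epochs $j\ge k$ we have $0\le Y\le\frac\kappa4(M_{k+1}+\zeta^2)$. Moreover,
$$L_k/\varrho\le E_k\le\tfrac\kappa4(M_k+\zeta^2)\le\Lambda .$$
The upper bound on $E_k$ also holds for $V^*(\mu_k)-V^\theta(\mu_k)$.

*Proof.* Taylor's formula for the log-partition function gives
$$\ell_t=\frac1t\int_0^1(1-x)\operatorname{Var}_{\pi_{(x)}}(e_\theta)\,dx,\qquad\pi_{(x)}=\operatorname{softmax}\frac{(1-x)f_\theta+xQ^*}{t}.$$
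Every variance of $e_\theta$ is at most $\operatorname{osc}(e_\theta)^2/4$, and $\operatorname{osc}(e_\theta)^2\le2|\mathcal A|v_\theta$. Thus $\ell_t\le|\mathcal A|v_\theta/(4\tau)$ for $t\ge\tau$.

For $t=\lambda$ we have $\pi_{(x)}\ge e^{-2R/\lambda}u$. A variance is the minimal mean squared distance to a constant, so
$$\operatorname{Var}_{\pi_{(x)}}(e_\theta)\ge e^{-2R/\lambda}v_\theta .\tag{2}$$
Hence $\ell_\lambda\ge v_\theta/\varrho$.

Insert these bounds in Lemma A.2 and apply Assumption 2.3 to each transition. The last inequality of the lemma uses $v_\theta\le4R^2$. ∎

## B Proofs of Section 3

### B.1 Proofs of Section 3.1

Throughout, $n$ exceeds a large absolute constant and $\tau=\lambda=1$. We write $X\approx X'$ if $|X-X'|\le e^{-cn}$ for an absolute constant $c>0$, which may change from line to line.

We use the following theorem of Nacu and Peres (2005). Let $I\subset(0,1)$ be a closed interval and let $\varphi:I\to(0,1)$ be real analytic. Then there is a procedure that tosses a coin of unknown bias $q\in I$ and outputs a bit of mean $\varphi(q)$, such that for each $q\in I$ the number of tosses has exponential tails.

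**Lemma B.1.** For such $\varphi$ there are $a^\varphi_0,\dots,a^\varphi_n\in[0,1]$ such that $|\mathbb E\,a^\varphi_{\mathrm{Bin}(n,q)}-\varphi(q)|$ is exponentially small in $n$, uniformly in $q\in I$.

*Proof.* Changing the bias from $q$ to $q'$ multiplies the probability of needing more than $n$ tosses by at most $\max\{q'/q,(1-q')/(1-q)\}^n$. The tail bound is therefore locally uniform, and by compactness it is uniform on $I$.

Let $a_k^\varphi$ be the probability that the procedure outputs $1$ within $n$ tosses, given that exactly $k$ of the first $n$ tosses are heads. This number does not depend on $q$. ∎

**Questions.** Fix a secret $z\in\{\pm1\}^n$ and let $\mathcal A=\{\pm1\}$. Every state is of one of two kinds.

- It *asks question* $i\in\{1,\dots,n\}$. Then $f_\theta(s,a)=a\theta_i/2$ and $r(s,a)=\mathbf 1\{a=z_i\}$. We call the answer $a=z_i$ correct.
- It is *idle*. Then $f_\theta=0$ and $r=r_0:=\log\frac{1+e}2$.

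The symbol $\bullet$ denotes an idle state that always leads to its copy in the next epoch.

Whatever the transitions are, induction gives $V^*=(H-h)r_0$ on $\mathcal S_h$. Hence $\theta=z$ represents $\pi^*$. Assumptions 2.1 and 2.2 hold on $[-2,2]^n$ with $R=1$, $B=4\sqrt n$ and $\zeta=0$.

Let $q_i=1/(1+e^{-z_i\theta_i})$ be the probability of answering question $i$ correctly. By Lemma A.2, the suboptimality from any start distribution, which we call its *loss*, is the expected sum of $\mathrm{kl}(q_i)$ over the questions asked. Here
$$\mathrm{kl}(q)=q\log q+(1-q)\log(1-q)+\log(1+e)-q .\tag{3}$$

Put $\bar\ell(\theta)=\frac1n\sum_i\mathrm{kl}(q_i)$, which is less than $1.4$, and define
$$P_z=\{\theta\in[-3,3]^n:\langle z,\theta\rangle\le n/2\},\qquad P_z^\circ=\{\theta\in[-2,2]^n:\langle z,\theta\rangle\le n/4\}.$$
The logistic function has derivative greater than $0.04$ on $[-3,3]$. Thus $\mathrm{kl}(q_i)\ge0.02\,(z_i\theta_i-1)^2$, and Jensen's inequality gives $\bar\ell\ge1/200$ on $P_z$.

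For fixed $\theta\in[-2,2]^n$ and uniformly random $z$, Hoeffding's inequality gives
$$\mathbb P(\theta\notin P_z^\circ)\le e^{-n/128}.\tag{4}$$

**Tests.** Apply Lemma B.1 to the three functions
$$\varphi(q)=\frac{1+\mathrm{kl}(q)}4,\qquad\psi_+(x)=\frac1{800(4x-1)},\qquad\psi_-=\psi_+-\frac1{3200}.$$
The domain of $\varphi$ is $[\frac1{1+e^3},\frac1{1+e^{-3}}]$, and that of $\psi_\pm$ is $\{x:\frac1{400}\le4x-1\le2\}$. All three take values in $(0,1)$.

A *test* with label $\pm$ lasts $T=6401n^2$ epochs and has three parts.

1. *Survey.* There are $n$ rounds of $n$ epochs. Each round draws a uniform question and asks it $n$ times. If $k$ answers are correct, the round counts as a success with probability $a_k^\varphi$.
2. *Decision.* If $k$ rounds succeeded, the last transition of the survey draws a bit with mean $a_k^{\psi_\pm}$. The bit is reversed if a *flag* is set.
3. *Payment.* If the bit is $1$, the remaining $6400n^2$ epochs ask independent uniform questions, and the process then moves to $\bullet$. Otherwise it moves to $\bullet$ at once.

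A survey state records the label, the flag, the current question and the two running counts. A payment state records only the question. There are at most $4n^3$ test states per epoch. A test is always *started* with a uniform question, zero counts and the flag unset.

**Lemma B.2.**

(a) For $\theta\in P_z$, a test started with label $\pm$ has loss $\approx8n^2\pm n^2\bar\ell(\theta)$.

(b) From the uniform distribution on the test states of any one epoch, the loss is exactly $c'\bar\ell(\theta)$. The constant $c'\in[0,T]$ depends on neither $\theta$ nor $z$.

*Proof.* (a) The rounds succeed independently, each with probability $\approx(1+\bar\ell)/4$. This probability lies in the domain of the Lipschitz functions $\psi_\pm$. The payment therefore occurs with probability $\approx\psi_\pm((1+\bar\ell)/4)$.

In every survey or payment epoch the question is uniform, so the epoch costs $\bar\ell$. For label $+$ the loss is
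$$\approx\bar\ell\,\Big(n^2+\frac{6400n^2}{800\,\bar\ell}\Big)=8n^2+n^2\bar\ell .$$
For label $-$ it is smaller by $2n^2\bar\ell$.

(b) The question is again uniform in each remaining epoch. If we begin in the survey, the flag is a fair bit, independent of everything before the decision. The payment then occurs with probability exactly $1/2$. ∎

**From values to gradients.** In both constructions below, a trajectory asks $O(T)$ questions. Differentiating the expected sum of the terms (3) twice shows that all losses have second partial derivatives $O(T^3)$.

Let $G$ be a function with such derivatives and with $|G|\le\nu\le1$ on $P_z$. At a point of $P_z^\circ$, a coordinate step of length $\sqrt\nu$ stays in $P_z$. Taylor's formula then gives $|\partial_iG|=O(T^3\sqrt\nu)$. Hence
$$G\approx0\text{ on }P_z\quad\Longrightarrow\quad\|\nabla G\|\approx0\text{ on }P^\circ_z .\tag{5}$$

The next lemma finds a window whose weights can be reproduced from those of earlier epochs, in all stages at once. It uses the determinant argument familiar from linear bandits (Abbasi-Yadkori et al., 2011).

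**Lemma B.3.** Suppose $H\ge((2n+1)K+2)T$. Then there are a window of epochs $\mathcal W=\{h_0,\dots,h_0+T-1\}$ with $h_0\ge1$, and numbers $\alpha_{hk}\in[-1,1]$, such that
$$\Big|w^j_h-\sum_{k<h_0}\alpha_{hk}w^j_k\Big|\le2^{-n}\qquad\text{for all }h\in\mathcal W\text{ and }j\le K.\tag{6}$$

*Proof.* Let $\mathbf w_h=(w_h^1,\dots,w_h^K)^\top$ and $G_i=4^{-n}I+\sum_{k<iT}\mathbf w_k\mathbf w_k^\top$. The trace of $G_i$ is at most $2K$, so $4^{-nK}\le\det G_i\le2^K$.

If some $h\in[iT,(i+1)T)$ has $\mathbf w_h^\top G_i^{-1}\mathbf w_h>1$, then $\det G_{i+1}>2\det G_i$. This cannot happen for every $i=1,\dots,(2n+1)K+1$. Choose an $i$ for which it does not happen, and put $h_0=iT$. For $h\in\mathcal W$,
$$\mathbf w_h=\sum_{k<h_0}\big(\mathbf w_k^\top G_i^{-1}\mathbf w_h\big)\,\mathbf w_k+4^{-n}G_i^{-1}\mathbf w_h .$$
Since $\mathbf w_k^\top G_i^{-1}\mathbf w_k\le1$ for $k<h_0$, the Cauchy–Schwarz inequality puts the coefficients in $[-1,1]$. The remainder has norm at most $2^{-n}$ because $G_i\succeq4^{-n}I$. ∎

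**Proof of Theorem 3.1.** Take the largest $n$ allowed in Lemma B.3, so that $n\asymp(H/K)^{1/3}$. For $w=\delta_0$ or uniform $w$, take instead the largest $n$ with $T<H$. In that case $n\asymp\sqrt H$, and (6) holds with $h_0=1$ and $\alpha_{h0}=w_h/w_0$.

*The MDP.* Before the window there are three idle states $+$, $-$ and $\circ$, each leading to its copy in the next epoch. Inside the window, $\mathcal S_h$ consists of the test states, $\circ$ and $\bullet$. After the window only $\bullet$ remains.

The states $\pm$ lead into a test with that label, which starts at epoch $h_0$. On each transition into an epoch $h\in\mathcal W$, the state $\circ$ moves to a uniform point of $\mathcal S_h$ with probability $1/T$ and otherwise stays at $\circ$.

Let $\varepsilon=1/(8T^2)$. For numbers $|b_k|\le1/2$ chosen below, set
$$\mu_k=\varepsilon\delta_\circ+(1-\varepsilon)\Big(\frac{1+b_k}2\delta_++\frac{1-b_k}2\delta_-\Big)\qquad(k<h_0),$$
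$$\mu_h=\varepsilon\,\mathrm{Unif}(\mathcal S_h)+(1-\varepsilon)\delta_\bullet\qquad(h\in\mathcal W).$$
Condition (C1) holds with $C=8T^2(4n^3+2)\le H^4$, so the instance is benign. From $\mu_0$, any policy visits any given state with probability at least $\varepsilon/(4T(4n^3+2))\ge H^{-5}$.

*Cancellation.* By Lemma B.2(b) and backward induction, the losses from $\circ$ and from $\mathrm{Unif}(\mathcal S_h)$, $h\in\mathcal W$, are multiples of $\bar\ell$. So there are $c'_h\in[0,T]$, independent of $\theta$ and $z$, such that on $P_z$
$$E_h=\varepsilon c'_h\bar\ell\quad(h\in\mathcal W),\qquad E_k\approx\varepsilon c'_k\bar\ell+(1-\varepsilon)n^2(8+b_k\bar\ell)\quad(k<h_0).$$
After the window, $E_h=0$. Choose
$$b_k=-\frac{\varepsilon}{(1-\varepsilon)n^2}\Big(c'_k+\sum_{h\in\mathcal W}c'_h\alpha_{hk}\Big),$$
which satisfies $|b_k|\le1/2$. By (6), in every stage and on all of $P_z$,
$$\sum_hw^j_hE_h(\theta)\approx8(1-\varepsilon)n^2\sum_{k<h_0}w^j_k .$$
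Thus each stage objective is $\approx$ a constant that does not depend on $z$. By (5), its gradient is $\approx0$ on $P_z^\circ$.

*Hiding the secret.* We finish with a standard resisting oracle (Nemirovski and Yudin, 1983). On $P_z^\circ$ the oracle returns this constant and the zero gradient. Elsewhere it answers exactly.

Consider a fictitious run, cut off after $\Gamma$ queries, in which the constant answers are given at every point. Its queries and its output are independent of $z$. By (4), they all lie in $P_z^\circ$, except with probability at most $(\Gamma+1)e^{-n/128}$. When they do, the true run coincides with the fictitious one, and $E_0(\hat\theta)\ge5n^2$. Taking $\Gamma=e^{cn}$ with $c$ small proves all claims. ∎

**Proof of Theorem 3.2.** Take the largest $n$ with $T<D$. Use two independent secrets $z,z'$, with separate questions and parameters $\theta,\theta'\in[-2,2]^n$. Tests on $z$ start at epoch $h_1$ and end before $h_2$. Tests on $z'$ start at epoch $h_2+1$ and end before $h_3$.

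Let $8n^2\chi(\theta')$ be the loss of a test on $z'$ with a uniformly random label. Lemma B.2(a) gives $\chi\approx1$ on $P_{z'}$.

A *positive quiz* asks one uniform question on $z$ at epoch $h_2$. If the answer is correct, then with probability $1/(8n^2)$ it starts a test on $z'$ with a uniform label. In all other cases it moves to $\bullet$. A *negative quiz* does the same with the roles of correct and wrong answers exchanged. Put
$$\bar q=\frac1n\sum_iq_i,\qquad y=\bar\ell+\bar q\chi .$$
The positive quiz has loss $y$, and the negative quiz has loss $2\bar\ell-y+\chi$.

Define the start distributions as follows.

- $\mu_{h_3}$ asks one uniform question on $z'$ and then moves to $\bullet$.
- $\mu_{h_2}$ starts a positive quiz with probability $1/2$.
- $\mu_{h_1}$ starts a test on $z$ with label $\pm$ with probability $\frac14\mp\frac\alpha{2n^2}$. With probability $\alpha/2$ it waits in idle states until $h_2$ and then takes a negative quiz.

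All remaining mass, and every other $\mu_h$, sits on $\bullet$.

Questions on $z$ occur only in epochs up to $h_2$, and their score error $v$ is at most $2nL_{h_2}$. Questions on $z'$ occur only in epochs up to $h_3$, and their score error is at most $nL_{h_3}$. Hence Assumption 2.3 holds with $C=2n$, and the instance is benign.

For $\theta\in P_z$ we have
$$E_{h_2}=\frac y2,\qquad E_{h_1}\approx4n^2-\alpha\bar\ell+\frac\alpha2(2\bar\ell-y+\chi)=4n^2-\frac\alpha2y+\frac\alpha2\chi .$$
The loss $E_{h_3}$ depends only on $(\theta',z')$, and all other losses vanish.

*Initial segment.* Here $E_{h_3}$ has weight zero. On $P_z\times P_{z'}$ we have $\chi\approx1$ and $y\approx\bar\ell+\bar q$. By (3), $\mathrm{kl}(q)+q$ is invariant under $q\mapsto1-q$, so $\bar\ell+\bar q$ does not depend on $z$. The objective is therefore $\approx$ a function that depends on neither secret.

*Remaining stages.* Here $w_{h_2}=\alpha w_{h_1}$, so the terms in $y$ cancel. On $P_z\times[-3,3]^n$, the objective is $\approx$ a function of $(\theta',z')$ alone.

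In both cases the argument for (5) extends the approximation to gradients. It holds on $P_z^\circ\times P_{z'}^\circ$ in the first case and on $P_z^\circ\times[-2,2]^n$ in the second. Let the oracle answer with the approximating functions on these sets, and exactly elsewhere.

Consider the fictitious run in which the approximating functions are used everywhere. Its queries in the initial segment are independent of $(z,z')$. All later queries and the output are independent of $z$. By (4), except with probability at most $2(\Gamma+1)e^{-n/128}$, the two runs coincide and the first block of the output lies in $P_z^\circ$. In that case the tests on $z$ alone give $E_{h_1}\ge3n^2$. Take $\Gamma=e^{cn}$ with $c$ small. ∎

### B.2 Proofs of Section 3.2

**Proof of Lemma 3.3.** Take $\theta'$ from Assumption 2.2. Then $\langle\nabla f_\theta,\theta'-\theta\rangle=X-e_\theta$, where $\operatorname{osc}X(s,\cdot)\le\zeta$ for all $s$. Also $Q^\theta-f_\theta=-e_\theta-Y$. Under any distribution on actions,
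$$2\operatorname{Cov}(e_\theta-X,\,e_\theta+Y)=\operatorname{Var}(e_\theta+Y-X)+\operatorname{Var}e_\theta-\operatorname{Var}Y-\operatorname{Var}X .$$

Insert this identity in (1). Among the non-negative terms, keep only $\operatorname{Var}e_\theta$ at the first step, and bound it from below by (2). Using the bound on $Y$ from Lemma A.3,
$$\begin{aligned}\langle\nabla J_k,\theta'-\theta\rangle&\ge\frac{L_k}\varrho-\frac H{8\tau}\Big(\frac{\kappa^2}{16}(M_{k+1}+\zeta^2)^2+\zeta^2\Big)\\&\ge\frac{L_k}\varrho-\kappa^3\big(M_{k+1}^2+\zeta^2\big).\end{aligned}$$

The point $\theta'$ is the same for every $k$. Sum over $k\ge h$ with the weights of $F_h$ and multiply by $\varrho$. The claim follows from $M_{k+1}\le M_{h+1}$, $\mathcal G_{F_h}\ge0$, $\varrho\le\Lambda$ and $H\varrho\kappa^3\le\Lambda^3$. ∎

**Proof of Theorem 3.4.** Put $\bar m=\Lambda^7\xi+\Lambda^9\zeta^2$. Each of $\bar m$, $\xi$ and $\zeta^2$ is at most $\omega$. We show by backward induction that stage $h$ ends with $M_h\le\bar m$.

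Suppose that the stage starts at $\theta$ with $M_{h+1}(\theta)\le\bar m$, which holds trivially for $h=H-1$. Let it end at $\theta^+$.

*The later epochs stay moderately accurate.* Up to an additive constant, $-F_h$ equals $\omega E_h+\sum_{k>h}E_k$, and every $E_k$ is non-negative. The ascent condition and Lemma A.3 give
$$\begin{aligned}M_{h+1}(\theta^+)&\le\Lambda\Big(\omega E_h(\theta)+\sum_{k>h}E_k(\theta)+\xi\Big)\\&\le\Lambda\big(\omega\Lambda+\Lambda(\bar m+\zeta^2)+\xi\big)\le4\Lambda^{-4}\le\tfrac12\Lambda^{-3}.\end{aligned}$$

*Stationarity restores full accuracy.* At $\theta^+$, the quadratic term in Lemma 3.3 is therefore at most $\frac12M_{h+1}(\theta^+)$. Hence
$$\omega M_h(\theta^+)\le\omega L_h(\theta^+)+\tfrac12M_{h+1}(\theta^+)\le\Lambda\xi+\Lambda^3\zeta^2=\omega\bar m .$$
This completes the induction. At the end,
$$\Lambda\big(M_0(\hat\theta)+\zeta^2\big)\le\Lambda^8\xi+2\Lambda^{10}\zeta^2,\tag{7}$$
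and Lemma A.3 gives the bound on the values.

*Finding ascent points.* Let $F=F_h$ and $\nu=\xi/(16B)$. Suppose that $\|g_i-\nabla F(\theta_i)\|\le\nu$. Put $\theta_{i+1}=\Pi_\Theta(\theta_i+g_i/\beta)$ and $d_i=\theta_{i+1}-\theta_i$. The projection satisfies
$$\langle g_i-\beta d_i,\;y-\theta_{i+1}\rangle\le0\qquad\text{for all }y\in\Theta .$$
Together with the smoothness bound of Lemma A.1, this gives
$$F(\theta_{i+1})-F(\theta_i)\ge\tfrac\beta2\|d_i\|^2-\nu\|d_i\|,\qquad\mathcal G_F(\theta_{i+1})\le(2\beta\|d_i\|+\nu)B .$$

Stop at the first $i$ with $\beta\|d_i\|\le4\nu$, and return $\theta_{i+1}$. Every earlier step gains at least $4\nu^2/\beta$, so there are at most $\beta^2/(4\nu^2)$ such steps. The last step loses at most $\nu B\le\xi$, and it ends with $\mathcal G_F\le9\nu B\le\xi$. ∎

## C Proofs of Section 4

**Proof of Theorem 4.1.** Put $\xi=\epsilon\Lambda^{-14}$ and $\delta'=\delta/H$. By Theorem 3.4 and a union bound, it suffices to show that each stage returns a $\xi$-ascent point with conditional probability at least $1-\delta'$. We use the Moreau envelope argument of Davis and Drusvyatskiy (2019), with an additional bound on the loss of objective value.

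Normalise by setting $\bar F=F_h/\beta$, $\bar g_i=g_i/\beta$ and $\bar\eta=\beta\eta=\delta'x^3/2$. By Lemma A.1, $\bar F$ is $1$-smooth with oscillation at most $1$, and $\|\bar g_i\|\le1$. The parameters satisfy
$$x\le\tfrac1{100},\qquad N\bar\eta^2\le2x,\qquad N\bar\eta\ge2/(\delta'x^2).$$

Define $\Phi(\theta)=\max_{y\in\Theta}\{\bar F(y)-\|y-\theta\|^2\}$. Let $\theta_i+d_i$ be the unique maximiser at the iterate $\theta_i$. Its optimality condition is
$$\langle\nabla\bar F(\theta_i+d_i)-2d_i,\;y-\theta_i-d_i\rangle\le0\qquad\text{for all }y\in\Theta .$$
Taking first $y=\theta_i$ and then a general $y$, and using smoothness, we obtain
$$\langle\nabla\bar F(\theta_i),d_i\rangle\ge\|d_i\|^2,\qquad\mathcal G_{\bar F}(\theta_i)\le4B\|d_i\| .\tag{8}$$

The projection is non-expansive, so testing the maximum with $y=\theta_i+d_i$ gives
$$\Phi(\theta_{i+1})\ge\Phi(\theta_i)+2\bar\eta\langle\bar g_i,d_i\rangle-\bar\eta^2 .\tag{9}$$
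On $\Theta$ we have $\bar F\le\Phi\le\max\bar F$. Summing (9), taking expectations and using (8) yields
$$\sum_{i<N}\mathbb E\|d_i\|^2\le1/\bar\eta .$$
Consequently the martingale $Z_i=2\bar\eta\sum_{j<i}\langle\bar g_j-\nabla\bar F(\theta_j),d_j\rangle$ satisfies $\mathbb EZ_i^2\le4\bar\eta$ for $i\le N$.

Let $U$ be the random length of the stage. Markov's inequality gives
$$\mathbb P(\|d_U\|>x)\le\frac1{N\bar\eta x^2}\le\frac{\delta'}2,\qquad\mathbb P(|Z_U|>x)\le\frac{4\bar\eta}{x^2}\le\frac{\delta'}2 .$$
Outside these two events, (8) gives $\mathcal G_{F_h}(\theta_U)\le4B\beta x=\xi$. Since $\bar F$ is $1$-Lipschitz, (8) and (9) also give
$$\bar F(\theta_U)\ge\Phi(\theta_U)-\|d_U\|\ge\bar F(\theta_0)+Z_U-N\bar\eta^2-x\ge\bar F(\theta_0)-4x .$$
As $4\beta x\le\xi$, the point $\theta_U$ is a $\xi$-ascent point. ∎

**Proof of Corollary 4.2.** In the network example of Appendix D, the constants $B$ and $R$ do not depend on the width, so neither does $\Lambda$. A polynomial width gives $\zeta\le\epsilon\Lambda^{-8}$ with probability at least $1-\delta$. Apply Theorem 4.1. ∎

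**Proof of Corollary 4.3.** On $\mathcal S_h$ put $U=V^*+(H-h)\tau\log|\mathcal A|-V^0$. The Bellman equations give
$$U(s)=\tau\log\sum_a\exp\frac{Q^0(s,a)-V^0(s)+\int U\,dp(\cdot|s,a)}\tau .$$
By backward induction, $0\le U\le(H-h)\tau|\mathcal A|e^{-\Delta/\tau}$. Hence $Q^*-Q^0$ has oscillation at most $\zeta:=H|\mathcal A|e^{-\Delta/\tau}$ in every state, and Assumption 2.2 holds with this $\zeta$.

Since $\Lambda$ is proportional to $1/\tau$, a logarithmic value of $\Delta/\tau\ge1$ ensures $\zeta\le\epsilon\Lambda^{-8}$. With probability at least $1-\delta$, (7) then holds with right side at most $\epsilon$.

Let $o(s)=\operatorname{osc}(f_{\hat\theta}-Q^0)(s,\cdot)$. The greedy action loses at most $o(s)$ against the best action, and it loses nothing if $o(s)<\Delta$. Its loss is therefore at most
$$o(s)^2/\Delta\le\big(4|\mathcal A|v_{\hat\theta}(s)+2\zeta^2\big)/\Delta .$$
Sum this over an episode, using the performance difference lemma and Assumption 2.3. The total is at most $6\kappa(M_0+\zeta^2)\le\Lambda(M_0+\zeta^2)\le\epsilon$. ∎

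## D Examples

**Coverage by features.** For a log-linear class, Assumption 2.2 provides $\theta^*$ with $\operatorname{osc}(f_{\theta^*}-Q^*)\le\zeta$. Let $y=\theta-\theta^*$. Then $v_\theta(s)^{1/2}$ and $(y^\top\Sigma(s)y)^{1/2}$ differ by at most $\zeta/2$. Under (C2), every $s\in\mathcal S_h$ therefore satisfies
$$v_\theta(s)\le\tfrac C2\big(2L_h+\zeta^2/2\big)+\zeta^2/2\le C(L_h+\zeta^2),$$
which implies Assumption 2.3.

If $\mathcal S_h$ is finite, follow Kiefer and Wolfowitz (1960). Let $\mu_h$ maximise the determinant of $\bar\Sigma=\int\Sigma\,d\mu_h$ on the span of the ranges of the $\Sigma(s)$. The first-order condition gives $\operatorname{tr}(\bar\Sigma^{-1}\Sigma(s))\le d$. Hence $\Sigma(s)\preceq d\,\bar\Sigma$, and (C2) holds with $C=4d$.

**Deep networks with a skip connection.** Let $f_\theta=\langle\theta_1,\phi\rangle+\langle\theta_2,\psi_{\theta_3}\rangle$, where $\psi$ is any network for which Assumption 2.1 holds. Let $\Theta=\Theta_1\times\Theta_2\times\Theta_3$ with $0\in\Theta_2$. Suppose that some $\theta_1^*\in\Theta_1$ satisfies $\operatorname{osc}(\langle\theta_1^*,\phi\rangle-Q^*)\le\zeta$ in every state. Then Assumption 2.2 holds with $\theta'=(\theta_1^*,0,\theta_3)$, however far the deep part has moved. This direction is the one used by Shamir (2018) in supervised learning.

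**Two-layer networks.** In the setting of Corollary 4.2, let $m$ be even and
$$f_\theta(y)=\frac1{\sqrt m}\sum_{j=1}^m\iota_j\,\sigma(\langle\theta_j,y\rangle),$$
where $\iota_j=1$ for $j\le m/2$ and $\iota_j=-1$ otherwise. For $j\le m/2$, draw $\theta^0_j=\theta^0_{j+m/2}$ independently from $\mathsf P$. Let $\Theta$ be the ball of radius $B_0$ around $\theta^0$.

Then $f_{\theta^0}=0$, $\|\nabla f_\theta\|\le1$ and $\|\nabla^2f_\theta\|\le m^{-1/2}$. So Assumption 2.1 holds with $R=B_0$ and $B=2B_0$.

Put $\theta_j^*=\theta_j^0+\iota_j\gamma(\theta^0_j)/\sqrt m$, so that $\theta^*\in\Theta$. Consider the linearisation of $f$ at $\theta^0$, evaluated at $\theta^*$. It is an average of $m/2$ independent functions of $y$ with mean $Q^*-b$, each bounded by $B_0$ and $2B_0$-Lipschitz. Apply Hoeffding's inequality on an $m^{-1/2}$-net of the unit ball. With probability at least $1-\delta$, the uniform error is
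$$O\Big(B_0\sqrt{(q\log m+\log(1/\delta))/m}\Big).$$

By Taylor's formula, the linearisation at any $\theta\in\Theta$, evaluated at $\theta^*$, lies within $2B_0^2/\sqrt m$ of $f_{\theta^*}$. Hence Assumption 2.2 holds with $\theta'=\theta^*$ and
$$\zeta=O\Big(B_0^2\sqrt{(q\log m+\log(1/\delta))/m}\Big).$$
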